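\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Price dependence of pumped hydroelectric production]{Optimal production of a two-dam pumped hydroelectric plant can switch arbitrarily often as the price rises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Picarelli and Vargiolu observed numerically that, under a mean-reverting inhomogeneous geometric Brownian price, optimal hydroelectric production increases with the price. We prove this for the cumulative release of a single dam, and of cascades with lossless pumping or large spillways. We then show that it does not extend to their two-dam model with general inflows, for any positive pumping loss. If the round-trip efficiency lies in $[4/7,1)$, the initial prices at which the plant starts nearly idle, and those at which it starts nearly at full power, can include any two disjoint compact sets of positive prices, up to a common rescaling. The examples work for all positive price parameters. They use low prices, small reservoirs, inflows slightly above the controllability bound and, for the last statement, a long horizon.
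\end{abstract}

\maketitle

\section{Introduction}

A pumped hydroelectric plant earns money by producing when electricity is expensive and storing water when it is cheap. One therefore expects its optimal production to increase with the spot price. This property allows a policy to be described by a few price thresholds, and to be submitted to the market as an increasing supply curve.

Picarelli and Vargiolu \cite{PV} model a plant with one or two finite reservoirs as a state constrained stochastic control problem. Using the level-set method of \cite{BPZ}, they characterize its solution even when the inflows violate the usual controllability conditions. Their mean-reverting price is the inhomogeneous geometric Brownian motion (IGBM). For one dam they find numerically that the optimal control increases with the price, with or without controllability. Their controllable two-dam experiment shows the same pattern. We ask how far this finding can be turned into a theorem.

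For a single storage unit in discrete time the question has been studied before. Secomandi \cite{Sec} gives conditions on the price process under which the optimal inventory targets decrease with the spot price. Van de Ven, Hegde, Massouli\'e and Salonidis \cite[Proposition 3 and Example 1]{VHMS} prove monotonicity for independent, identically distributed prices, and give a counterexample with a four-state Markov chain. Their chain is not stochastically monotone, so a higher price today can announce a lower price tomorrow. For two storage units, Bhattacharya, Kharoufeh and Zeng \cite{BKZ} prove monotonicity in the storage levels, and Avci et al.\ \cite{AKKNT} prove that a state-dependent threshold policy is optimal for a two-reservoir plant. We know of no earlier example in which a single IGBM price and a concave control problem produce an unbounded number of reversals in the price.

We first prove that optimal cumulative releases increase with the initial price if there is one dam, if pumping is lossless, or if there are large spillways (Theorem \ref{teo:mono}). The proof combines the lattice argument of Topkis \cite{Top} with a comparison of discount factors in the spirit of Quah and Strulovici \cite{QS}.

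The two-dam model of \cite{PV} has none of these three features, and our main results show that monotonicity then fails. Let $\gamma>1$ be the energy needed to pump back the water that produced one unit, and fix any IGBM with positive parameters. For every horizon there is a plant which starts nearly at full power at one price and nearly idle at a higher price (Theorem \ref{teo:one}). If $\gamma\le 7/4$ and the horizon may be long, the prices of the two kinds can include any two disjoint compact subsets of $(0,\infty)$, up to a common scale factor (Theorem \ref{teo:main}). This covers the price parameters and the value $\gamma=1.5$ used in \cite{PV}. In particular, no bound on the number of price thresholds holds for all two-dam plants.

The examples have small reservoirs, and the prices involved are far below the long-term mean. At times the total inflow exceeds the capacity of the lower turbine, by an arbitrarily small fraction, so the controllability assumption (H3)$'$ of \cite{PV} fails. We do not know whether that assumption implies monotonicity.

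Section \ref{sec:model} describes the model and Section \ref{sec:mono} contains the positive result. In Section \ref{sec:design} we build plants whose initial decision is governed by the sign of an explicit function of the price. In Section \ref{sec:main} we prescribe this sign and obtain the main results.

\section{Setting of the problem and standing assumptions}\label{sec:model}

Let $B$ be a Brownian motion with augmented filtration $(\F_t)$. The price is the IGBM
\[
\mathrm dX_t=(a-bX_t)\dd t+\sigma X_t\dd B_t,\qquad X_0=x\ge0,
\]
where $a,b,\sigma>0$ are fixed throughout. We write $X^x$ when the initial price matters. Explicitly,
\begin{equation}\label{eq:X}
X_t=A_t(x+aI_t),\qquad A_t:=e^{\sigma B_t-(b+\sigma^2/2)t},\qquad I_t:=\int_0^tA_s^{-1}\dd s .
\end{equation}
We put $m:=a/b$ and $f_t:=bX_t-a$. Thus $f$ is the expected rate of decrease of the price, and $\E f_t=be^{-bt}(x-m)$. If $r$ is bounded and adapted, with uniformly Lipschitz paths, integration by parts gives
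\begin{equation}\label{eq:ibp}
\E\int_s^tX\dd r=\E\Big[X_tr_t-X_sr_s+\int_s^tr_vf_v\dd v\Big].
\end{equation}

A plant is a cascade of $N$ reservoirs with capacities $\bar y_i$, initial levels $y_i$ and bounded deterministic inflows $\beta_i\ge0$. A control $u$ is a progressively measurable process on $[0,T]$ with values in $U=\prod_i[-\underline u_i,\bar u_i]$, where $\underline u_i,\bar u_i\geq0$. The cumulative releases and the water levels are
\[
R_{i,t}:=\int_0^tu_{i,s}\dd s,\qquad Y_{i,t}:=y_i+\int_0^t\beta_i(s)\dd s+R_{i-1,t}-R_{i,t},\qquad R_0\equiv0 .
\]
We identify $u$ with $R$. It is admissible if a.s.\ $0\le Y_{i,t}\le\bar y_i$ for all $i$ and $t$. The producer maximizes
\[
J(x,u):=\E\int_0^TX^x_t\,\kappa(u_t)\dd t,\qquad \kappa(u):=\sum_{i=1}^Nc_i(u_i),
\]
where the $c_i$ are concave, nondecreasing and Lipschitz. The admissible set is convex, closed and bounded in $L^2$, and $J(x,\cdot)$ is concave and continuous. Hence an optimal control exists whenever an admissible one does.

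The models of \cite{PV} have $N\in\{1,2\}$, $\underline u_N=0$ and
\begin{equation}\label{eq:c}
c_i(v)=c(v):=v-(\gamma-1)v^-,\qquad\gamma>1 .
\end{equation}
Here $v^\pm:=\max(\pm v,0)$, and $1/\gamma$ is the round-trip efficiency.

\section{Monotone production under structural assumptions}\label{sec:mono}

We consider three alternative assumptions.
\begin{itemize}
\item[\bf(A1)] $N=1$.
\item[\bf(A2)] Every $c_i$ is linear.
\item[\bf(A3)] For all $i$ and $t$ one has $\beta_i(t)+\bar u_{i-1}\le\bar u_i$, where $\bar u_0:=0$, and $c_i$ is constant on $[\bar u_1,\bar u_i]$.
\end{itemize}
Assumption (A3) describes large spillways. Each dam can pass all the water that reaches it, and any flow above $\bar u_1$ bypasses the turbine. No controllability is required in (A1) or (A2).

\begin{theo}\label{teo:mono}
Assume (A1), (A2) or (A3). Let $0<x<\tilde x$, and let $R$ and $\tilde R$ be optimal for $x$ and $\tilde x$. Then the componentwise minimum $R\wedge\tilde R$ is optimal for $x$, and the componentwise maximum $R\vee\tilde R$ is optimal for $\tilde x$. In particular, if the optimal control is unique at one of the two prices, then $R\le\tilde R$.
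\end{theo}

\begin{proof}
The state constraints are bounds on the differences $R_{i-1}-R_i$. Therefore the minimum and the maximum of two admissible processes are admissible. Let $u^\wedge$ and $u^\vee$ be the derivatives of $R^\wedge:=R\wedge\tilde R$ and of $R\vee\tilde R$. For each $i$ and a.e.\ $t$, the pair $(u_i^\wedge,u_i^\vee)$ is a permutation of $(u_i,\tilde u_i)$. Hence
\[
\Delta:=\kappa(u)-\kappa(u^\wedge)=\kappa(u^\vee)-\kappa(\tilde u).
\]
Write $\tilde X=X^{\tilde x}$. Optimality gives $\E\int_0^TX\Delta\dd t\ge0\ge\E\int_0^T\tilde X\Delta\dd t$. It suffices to prove
\begin{equation}\label{eq:goal}
\E\int_0^T(\tilde X_t-X_t)\Delta_t\dd t\ge0,
\end{equation}
since both inequalities are then equalities.

Under (A2), $\Delta$ is the derivative of $D:=\sum_ic_i\big((R_i-\tilde R_i)^+\big)\ge0$, and $\tilde X-X=(\tilde x-x)A$. So \eqref{eq:goal} follows from
\[
\E\int_0^TA\dd D=\E\Big[A_TD_T+b\int_0^TA_tD_t\dd t\Big]\ge0 .
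\]

In the other two cases we use the ratio $\rho:=\tilde X/X=(\tilde x+aI)/(x+aI)$, which is continuous and nonincreasing. With the stopping times $\tau_v:=\inf\{t:\rho_t\le v\}\wedge T$, the left side of \eqref{eq:goal} equals
\[
\int_1^{\tilde x/x}\E\Big[\int_0^{\tau_v}X_t\Delta_t\dd t\Big]\dd v .
\]
For any stopping time $\tau\le T$ we construct an admissible $\hat R$ such that $\hat R=R^\wedge$ on $[0,\tau]$ and $\kappa(\hat u)\ge\kappa(u)$ a.e.\ on $[\tau,T]$. Then $J(x,u)\ge J(x,\hat u)$ gives $\E\int_0^\tau X\Delta\dd t\ge0$, which proves \eqref{eq:goal}.

Under (A1), take $\hat R_t:=\min\{R_t,\,R^\wedge_\tau+\bar u_1(t-\tau)\}$ for $t\ge\tau$. This is admissible because $R^\wedge\le\hat R\le R$, and its derivative is $u$ or $\bar u_1$.

Under (A3), let $Q_0\equiv0$, let $Q=R^\wedge$ on $[0,\tau]$, and define recursively for $t\ge\tau$
\[
Q_{i,t}:=\min\Big\{R^\wedge_{i,\tau}+\bar u_i(t-\tau),\ y_i+\int_0^t\beta_i\dd s+Q_{i-1,t}\Big\}.
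\]
After $\tau$, assumption (A3) gives $0\le\dot Q_i\le\bar u_i$ and shows that the levels under $Q$ are nonincreasing. They are also nonnegative, so $Q$ is admissible. By induction on $i$, at a.e.\ $t>\tau$ either $\dot Q_{i,t}\ge\bar u_1$ or
\[
Q_{i,t}=\sum_{j\le i}\Big(y_j+\int_0^t\beta_j\dd s\Big)\ge R_{i,t}.
\]
Take $\hat R:=R\wedge Q$. For each $i$ and a.e.\ $t>\tau$ we have $\hat u_i=u_i$ or $\hat u_i\ge\bar u_1$. In both cases $c_i(\hat u_i)\ge c_i(u_i)$.
\end{proof}

\section{Two dams with pumping losses: the value of an early release}\label{sec:design}

From now on $N=2$ and the production functions are those in \eqref{eq:c}. Fix $\eta\in(0,1/2)$. For $\eps\in(0,T)$, an \emph{$(\eps,\eta)$-plant} is a plant which has admissible controls, which satisfies
\[
U=[-1,1]\times[0,1],\qquad(\bar y_1,\bar y_2)=(\eps,2\eps),\qquad(y_1,y_2)=(\eps,0),
\]
and whose inflows are nonnegative step functions with $\beta_1\le1/2$ and $\beta_1+\beta_2\le1+\eta$. For comparison, (H3)$'$ in \cite{PV} would require $\beta_1+\beta_2<1$. We measure the initial decision by
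\[
D_i(u):=\frac1\eps\,\E\int_0^\eps\big(|u_{1,t}-i|+|u_{2,t}-i|\big)\dd t,\qquad i\in\{0,1\}.
\]
The plant is \emph{on at $x$} if every optimal control for the initial price $x$ has $D_1(u)\le\eta$. It is \emph{off at $x$} if every such control has $D_0(u)\le\eta$.

The idea of the construction is as follows. During $[0,\eps]$ the producer may release the content of the upper reservoir through both turbines. Afterwards the inflow keeps the lower turbine saturated, so this is the only chance to lower the total stock of water. A lower stock forces the producer to release and pump back water during each of several short droughts. This costs more when the price is higher. Later, a lower stock creates room in some periods and causes a shortage in others. Room gives an option on $f^+$, and shortage takes away an option on $f^-$.

A \emph{design} consists of the following data:
\begin{itemize}
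\item a scale $\lambda\in(0,1)$ and an integer $k\ge1$, which define the times $t_j:=\lambda(\gamma^{2j}-1)$ for $0\le j\le k$;
\item a horizon $T>t_k$;
\item step functions $p,q\ge0$ on $[0,T]$ which vanish on $[0,t_k]$ and satisfy $p+q\le1$.
\end{itemize}
The droughts will end at $t_1,\dots,t_{k-1}$, while $p$ and $q$ will be the densities of the periods of room and of shortage. Define
\begin{align*}
G_t&:=-(\gamma-1)\sum_{j=1}^{k-1}X_{t_j}\one_{\{t_j\le t\}}+\int_0^t\big(p(s)f_s^+-q(s)f_s^-\big)\dd s,\\
M_t&:=\E[G_T\mid\F_t],\qquad \Psi_t:=X_t+M_t-G_t,
\end{align*}
where we take the continuous version of $M$, and
\begin{align}
g(x)&:=(2-\gamma)x+\E G_T,\label{eq:g}\\
e(x)&:=\gamma\,\E\int_0^{t_k}\Big(f_t+\frac{X_t}{2(\lambda+t)}\Big)^+\dd t+3\,\E\sup_{t\le T}\Psi_t^-.\label{eq:e}
\end{align}
The function $g$ is the value of the initial release per unit of water, and $e$ is an error term.

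We need one estimate on $M$. The Malliavin derivative of the price is $\mathcal D_tX_s=\sigma X_tA_s/A_t$ for $t\le s$, and $\E[A_s/A_t\mid\F_t]=e^{-b(s-t)}$. The Clark--Ocone formula $\mathrm dM_t=\E[\mathcal D_tG_T\mid\F_t]\dd B_t$ and the chain rule for Lipschitz functions \cite[Chapter 1]{Nua} therefore give
\begin{equation}\label{eq:M}
\mathrm dM_t=\zeta_t\dd B_t,\qquad|\zeta_t|\le\big(1+k(\gamma-1)\big)\sigma X_t .
\end{equation}

\begin{prop}\label{prop:design}
Fix a design. For all small $\eps$ there is an $(\eps,\eta)$-plant with horizon $T$ and the following property. If $x\in(0,a]$, if $u$ is optimal for $x$, and if $i=\one_{\{g(x)>0\}}$, then
\[
\min\{|g(x)|,(\gamma-1)x\}\;D_i(u)\le2e(x)+o(1).
\]
Here $o(1)$ tends to zero as $\eps\to0$, uniformly in $x$ and $u$.
\end{prop}

\begin{proof}
All the terms $o(1)$ below are uniform in $x\in(0,a]$ and in the control.

\emph{Step 1: the plant.} Put $\omega:=\eps/\eta$. Divide $[t_k,T]$ into cells with lengths in $[\sqrt\eps,2\sqrt\eps]$, inside which $p$ and $q$ are constant. In a cell of length $l$ choose two closed intervals of lengths $p\cdot(l-4\omega)$ and $q\cdot(l-4\omega)$, omitting any of length zero. Place them at distance at least $2\omega$ from each other and at least $\omega$ from the ends of the cell. Let $S_+$ be the union of the first intervals and $S_-$ the union of the second ones.

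The primitives of $\one_{S_+}-p$ and $\one_{S_-}-q$ are uniformly $O(\sqrt\eps)$. Define $G^\eps$ like $G$, with $\one_{S_+},\one_{S_-}$ in place of $p,q$. By \eqref{eq:X}, the paths of $f$ for $x\in(0,a]$ are a.s.\ equicontinuous and have a common integrable bound. Dominated convergence gives
\begin{equation}\label{eq:chatter}
\E\sup_{t\le T}|G_t^\eps-G_t|=o(1).
\end{equation}

Let $S_0:=[0,\eps]\cup\{t_1,\dots,t_{k-1}\}\cup S_-$ and
\[
\ell(t):=1-\Big(1-\frac{\operatorname{dist}(t,S_0)}{\omega}\Big)^++\Big(1-\frac{\operatorname{dist}(t,S_+)}{\omega}\Big)^+ .
\]
For small $\eps$, the function $\ell$ is piecewise linear with values in $[0,2]$ and $|\eps\dot\ell|\le\eta$. It equals $0$ on $S_0$ and $2$ on $S_+$. Elsewhere it equals $1$, except on ramps of total length $O(\sqrt\eps)$. Also $\ell(t_k)=\ell(T)=1$. Set
\[
\beta_1:=\tfrac12\one_{(t_k,T]},\qquad\beta_2:=\one_{(\eps,T]}-\beta_1+\eps\dot\ell,\qquad u^0:=(\beta_1,\one_{(\eps,T]}).
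\]
Then $\beta_2\ge0$ and $\beta_1+\beta_2\le1+\eta$.

We describe a control by its deviations from $u^0$,
\[
r_t:=\frac1\eps\int_0^t(u_1-u_1^0)\dd s,\qquad w_t:=\frac1\eps\int_0^t(u_2-u_2^0)\dd s .
\]
The levels are $Y_1=\eps(1-r)$ and $Y_2=\eps(\ell+r-w)$, so admissibility means
\begin{equation}\label{eq:constr}
0\le r\le1,\qquad0\le\ell+r-w\le2 .
\end{equation}
In particular $u^0$ is admissible. The normalized gain over $u^0$ is
\[
\Gamma(u):=\frac{J(x,u)-J(x,u^0)}\eps=\frac1\eps\,\E\int_0^TX\big(c(u_1)-\beta_1\big)\dd t+\E\int_0^TX\dd w .
\]
We also put $C_\eps:=\E\big[X_T+\int_{[t_k,T]\setminus S_+}f^+\dd t\big]$, which does not depend on the control.

\emph{Step 2: an upper bound for every admissible control.} By \eqref{eq:constr} we have $r\ge w$ on $S_0$ and $r\le w$ on $S_+$. Put
\[
\theta:=w_\eps,\qquad\nu:=\frac1\eps\int_0^\eps u_1^-\dd t,
\]
so that $0\le\theta\le r_\eps\le1$. On $[\eps,T]$ the process $w$ is nonincreasing, because $u_2\le1$. Its total decrease is at most $3$, because $w\ge-2$.

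The interval $[0,\eps]$ contributes $x\,\E[r_\eps+\theta-(\gamma-1)\nu]+o(1)$ to $\Gamma(u)$.

Next consider the upper dam on $[\eps,t_k]$, where $u_1=\eps\dot r$. Let $s_0:=\eps$ and $s_j:=t_j$ for $j\ge1$. For $0\le j<k$, the function
\[
\varphi_j(t):=\gamma\sqrt{(\lambda+t_j)/(\lambda+t)}
\]
decreases from $\gamma$ to $1$ on $[t_j,t_{j+1}]$. Hence $c(v)\le\varphi_j(t)v$ there, for every real $v$. Integrating $\varphi_jX\dd r$ by parts gives
\begin{align*}
\frac1\eps\,\E\int_{s_j}^{s_{j+1}}Xc(u_1)\dd t\le{}&\E\big[X_{s_{j+1}}r_{s_{j+1}}-\varphi_j(s_j)X_{s_j}r_{s_j}\big]\\
&+\E\int_{s_j}^{s_{j+1}}r\varphi_j\Big(f+\frac X{2(\lambda+t)}\Big)\dd t .
\end{align*}
The last integrals add up to at most the first term of \eqref{eq:e}. Since $r_{t_j}\ge w_{t_j}$ for $1\le j<k$, the boundary terms add up to at most
\[
\E\Big[-\gamma xr_\eps-(\gamma-1)\sum_{j=1}^{k-1}X_{t_j}w_{t_j}+X_{t_k}r_{t_k}\Big]+o(1).
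\]

On $[t_k,T]$ we use $c(u_1)-\beta_1\le\eps\dot r$ and \eqref{eq:ibp}. The upper dam contributes at most $\E[X_T-X_{t_k}r_{t_k}+\int_{t_k}^Trf\dd t]$. On this interval the constraints give
\[
rf\le(1-\one_{S_+})f^++w\,(\one_{S_+}f^+-\one_{S_-}f^-).
\]

We add these bounds and the term $\E\int_\eps^TX\dd w$. Apart from $C_\eps$, the first term of \eqref{eq:e} and $o(1)$, the sum is
\begin{equation}\label{eq:sum}
\E\Big[(2-\gamma)x\theta-(\gamma-1)x(r_\eps-\theta+\nu)+\int_\eps^Tw\dd G^\eps+\int_\eps^TX\dd w\Big].
\end{equation}
By Fubini's theorem,
\[
\int_\eps^Tw\dd G^\eps=\theta G^\eps_T+\int_\eps^T(G_T^\eps-G_t^\eps)\dd w_t .
\]
The variation of $w$ on $[\eps,T]$ is at most $3$, so by \eqref{eq:chatter} we may replace $G^\eps$ by $G$ at a cost $o(1)$. By \eqref{eq:M},
\[
\E[\theta G_T]=\E[\theta M_\eps]=\E\theta\;\E G_T+o(1).
\]
Since $\dot w$ is adapted and nonpositive on $[\eps,T]$,
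\[
\E\int_\eps^T(X_t+G_T-G_t)\dd w_t=\E\int_\eps^T\Psi_t\dd w_t\le3\,\E\sup_{t\le T}\Psi_t^- .
\]
Inserting these estimates in \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:upper}
\Gamma(u)\le C_\eps+g(x)\,\E\theta-(\gamma-1)x\,\E[r_\eps-\theta+\nu]+e(x)+o(1).
\end{equation}

\emph{Step 3: two admissible controls.} Let $\chi_t=0$ for $t\le t_k$, let $\chi_t=\one_{\{f_t>0\}}$ for $t_k<t\le T-2\eps$, and let $\chi_t=1$ afterwards. Put
\[
z_t:=\frac1{2\eps}\int_{t-2\eps}^t\chi_s\dd s .
\]
This adapted process takes values in $[0,1]$, vanishes on $[0,t_k]$, and satisfies $z_T=1$ and $|\eps\dot z|\le1/2$. For $t\in[t_k+2\eps,T-2\eps]$, the difference $|z_tf_t-f_t^+|$ is at most the oscillation of $f$ on $[t-2\eps,t]$. Hence $\E\int_{t_k}^T|zf-f^+|\dd t=o(1)$.

The first control has $w=0$ and $r=\min(z,2-\ell)$. The second has $r_t=w_t=t/\eps$ on $[0,\eps]$, and afterwards $w=1$ and $r=\max(z,1-\ell)$. Both take values in $U$ and satisfy \eqref{eq:constr}. Both have $r_{t_k}=0$ and $r_T=1$. On $[t_k,T]$ both have $u_1=\frac12+\eps\dot r\ge0$, so by \eqref{eq:ibp} this interval contributes exactly $\E[X_T+\int_{t_k}^Trf\dd t]$.

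The first control has $r=0$ on $[0,t_k]\cup S_+$, and $r=z$ elsewhere off the ramps. Therefore its gain is $C_\eps+o(1)$.

The second control gains $2x+o(1)$ on $[0,\eps]$. It pumps a volume $\eps$ just after time $\eps$, at a cost $\gamma x+o(1)$. For $1\le j<k$ it releases this volume just before $t_j$ and pumps it back just after $t_j$, at a net cost $(\gamma-1)\E X_{t_j}+o(1)$. On $[t_k,T]$ it has $r=1$ on $S_-$, and $r=z$ elsewhere off the ramps. Its gain is therefore
\[
C_\eps+(2-\gamma)x+\E G_T^\eps+o(1)=C_\eps+g(x)+o(1).
\]

\emph{Step 4: conclusion.} By Step 3 an optimal control has $\Gamma(u)\ge C_\eps+g(x)^++o(1)$. With \eqref{eq:upper} this gives
\[
|g(x)|\,\E|\theta-i|+(\gamma-1)x\,\E[r_\eps-\theta+\nu]\le e(x)+o(1).
\]
The claim follows, because $D_1(u)=\E[2-r_\eps-\theta]\le2\,\E[1-\theta]$ and $D_0(u)=\E[2\theta+(r_\eps-\theta)+2\nu]$.
\end{proof}

We shall make $g$ as small as a high power of $\lambda$, so $e$ must be smaller still. We write $O(\lambda^\infty)$ for a quantity which is $O(\lambda^n)$ for every $n$ as $\lambda\to0$.

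\begin{lem}\label{lem:error}
Fix $k\ge1$, $\xi_0\in(0,a]$ and $C>0$. Consider designs with this $k$ and with $\sqrt\lambda\le T\le1/\lambda$, and prices $x\in[\xi_0\lambda,a\lambda]$, such that
\begin{gather}
g(x)\ge-\tfrac12(\gamma-1)x,\label{eq:condA}\\
\E\Big[\int_t^T(pf^+-qf^-)\dd s\Bigm|\F_t\Big]\ge-C\lambda\qquad\text{for all }t\le T.\label{eq:condB}
\end{gather}
Then $e(x)=O(\lambda^\infty)$, uniformly over these designs and prices.
\end{lem}

\begin{proof}
Let $h:=\lambda^{3/4}$, so that $t_k<h<T$ for small $\lambda$. By \eqref{eq:X}, every $L^n$ norm of $\sup_{t\le h}X_t$ is $O(h)$. By \eqref{eq:M} and the Burkholder--Davis--Gundy inequality, every $L^n$ norm of
\[
Z:=\sup_{t\le h}\big(|X_t-x-at|+|M_t-M_0|\big)
\]
is $O(h^{3/2})=O(\lambda^{9/8})$. Let $\Omega_\lambda$ be the event on which $Z\le\lambda^{17/16}$ and $\sigma|B_t-B_s|\le1/2$ for all $s,t\in[0,T]$ with $|t-s|\le h$. Markov's inequality and a Gaussian bound on $O(T/h)$ intervals give $\mathbb P(\Omega_\lambda^c)=O(\lambda^\infty)$.

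We show that, for small $\lambda$, both random variables in \eqref{eq:e} vanish on $\Omega_\lambda$. For $t\le h$ we have $X_t\le\frac32a(\lambda+t)$ and $bX_t\le a/4$ on this event. Thus $f_t+X_t/(2(\lambda+t))\le0$. Moreover $f<0$ on $[0,h]$, so $G_t\le0$. By \eqref{eq:g} and \eqref{eq:condA},
\[
\Psi_t\ge x+M_0-Z=g(x)+(\gamma-1)x-Z>0\qquad(t\le h).
\]
For $t\ge h$, formula \eqref{eq:X} gives $X_t\ge a\int_{t-h}^tA_tA_s^{-1}\dd s\ge ah/2$ on $\Omega_\lambda$. By \eqref{eq:condB}, $\Psi_t\ge X_t-C\lambda>0$.

Both random variables are also bounded in $L^2$, uniformly in $\lambda$. The first is at most a constant times $\sup_{t\le h}X_t$, since $t_k=O(\lambda)$. For the second, the same inequalities without the restriction to $\Omega_\lambda$ give
\[
\sup_{t\le T}\Psi_t^-\le Z+bh\sup_{t\le h}X_t+C\lambda .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Prescribing the dependence of production on the price}\label{sec:main}

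It remains to choose the design. For $t\geq 0$ and $x\in\R$, with $X^x$ given by \eqref{eq:X}, let
\[
H(t,x):=\E(bX_t^x-a)^+,\qquad\Phi(t,x):=\E|bX^x_t-a|=2H(t,x)-be^{-bt}(x-m).
\]
The function $H(t,\cdot)$ is nondecreasing, with Lipschitz constant $be^{-bt}$. The Markov property gives $H(t+s,0)=\E H(t,X_s^0)$, and $\E X^0_s\le m$. Hence
\begin{equation}\label{eq:H}
0\le H(t+s,0)-H(t,0)\le ae^{-bt}\qquad(s,t\ge0).
\end{equation}
Moreover $H(t,0)>0$ for $t>0$, because $X_t^0=a\int_0^tA_tA_s^{-1}\dd s$ is an unbounded random variable.

One reversal can be produced for every pumping loss and every horizon.

\begin{theo}\label{teo:one}
Let $a,b,\sigma>0$, $\gamma>1$, $T>0$ and $\eta\in(0,1/2)$. There are $\eps\in(0,T)$, prices $0<x<\tilde x$ and an $(\eps,\eta)$-plant with horizon $T$ which is on at $x$ and off at $\tilde x$.
\end{theo}

\begin{proof}
Choose $k$ with $\alpha:=k(\gamma-1)-1>0$. Take $q=0$ and $p=\lambda p_0\one_{(t_k,T]}$, where $p_0>0$ is defined by
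\[
p_0\int_0^TH(t,0)\dd t=\frac{\alpha a}2+(\gamma-1)a\sum_{j=1}^{k-1}(\gamma^{2j}-1).
\]
This is a design for small $\lambda$. For the initial price $\lambda\xi$ with $\xi\in[0,a]$, we have $\E X_{t_j}=\lambda\xi+at_j+O(\lambda^2)$. Therefore
\[
g(\lambda\xi)=\alpha\lambda\,(a/2-\xi)+O(\lambda^2).
\]
Fix $d\in(0,a/2)$ with $\alpha d<(\gamma-1)a/4$, and let $x=\lambda(a/2-d)$ and $\tilde x=\lambda(a/2+d)$. For small $\lambda$ we have $g(x)>0>g(\tilde x)$, and both values are of exact order $\lambda$. Condition \eqref{eq:condA} holds at both prices, and \eqref{eq:condB} holds because $q=0$. The result follows from Lemma \ref{lem:error} and Proposition \ref{prop:design}, by choosing first $\lambda$ and then $\eps$ small.
\end{proof}

To obtain many reversals, we use the options to prescribe the Taylor coefficients of $g$ at zero.

\begin{lem}\label{lem:jets}
For every $n$ there are step functions $\delta_0,\dots,\delta_n$ with compact support in $(0,1)$ such that, as $x\to0$,
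\[
\int_0^1\delta_i(t)\Phi(t,x)\dd t=x^i+O(|x|^{n+1}),\qquad0\le i\le n .
\]
\end{lem}

\begin{proof}
The continuous function $\Phi$ solves
\begin{equation}\label{eq:pde}
\partial_t\Phi=(a-bx)\partial_x\Phi+\tfrac12\sigma^2x^2\partial_{xx}\Phi
\end{equation}
in the sense of distributions on $(0,\infty)\times\R$. Indeed, this holds for smooth payoffs with bounded derivatives, and these approximate $|bx-a|$ uniformly. The equation reads $(\frac12V_1^2+V_0)\Phi=0$, where
\[
V_1=\sigma x\,\partial_x,\qquad V_0=-\partial_t+\big(a-(b+\sigma^2/2)x\big)\partial_x,\qquad[V_0,V_1]=a\sigma\,\partial_x .
\]
H\"ormander's theorem \cite{Hor} states that distributional solutions of such an equation are smooth if the vector fields and their iterated brackets span the tangent space at every point. Here $V_0$ and $[V_0,V_1]$ already do so. Hence $\Phi$ is smooth on $(0,\infty)\times\R$.

Let $\Phi_j(t):=\partial_x^j\Phi(t,0)$. Differentiating \eqref{eq:pde} $j$ times at $x=0$ gives
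\[
a\,\Phi_{j+1}=\dot\Phi_j+\big(bj-\tfrac12\sigma^2j(j-1)\big)\Phi_j .
\]
Thus $\Phi_j=P_j(\mathrm d/\mathrm dt)\Phi_0$ for a polynomial $P_j$ of degree exactly $j$.

Suppose that $\Phi_0,\dots,\Phi_n$ were linearly dependent on $(0,1)$. Then $\Phi_0$ would solve a nontrivial homogeneous linear differential equation with constant coefficients there. So $H(t,0)=\frac12(\Phi_0(t)-ae^{-bt})$ would agree on $(0,1)$ with an entire function. By \eqref{eq:X}, for every $j\ge1$,
\[
H(t,0)\le a\,\E\big[(X_t^0/m)^j\big]=O(t^j)\qquad\text{as }t\to0 .
\]
That entire function would then vanish identically, which contradicts $H(t,0)>0$.

The functions $\Phi_0,\dots,\Phi_n$ are therefore independent. It follows that the linear map $\delta\mapsto(\int_0^1\delta\,\Phi_j\dd t)_{0\le j\le n}$, defined on step functions with compact support in $(0,1)$, is onto $\R^{n+1}$. Taylor's formula in $x$ gives the claim.
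\end{proof}

We can now prove the main result.

\begin{theo}\label{teo:main}
Let $a,b,\sigma>0$, $1<\gamma\le7/4$ and $\eta\in(0,1/2)$. Let $K_0$ and $K_1$ be disjoint compact subsets of $(0,\infty)$. There are $\lambda>0$, $T>\eps>0$ and an $(\eps,\eta)$-plant with horizon $T$ which is off at every $x\in\lambda K_0$ and on at every $x\in\lambda K_1$.
\end{theo}

\begin{proof}
After a common rescaling we may assume that $K_0\cup K_1\subset[\xi_0,a]$ for some $\xi_0>0$. By the Weierstrass theorem there is a polynomial $\Pi(\xi)=\sum_{i=0}^n\pi_i\xi^i$, with $n\ge1$, such that $\Pi\le-1$ on $K_0$ and $\Pi\ge1$ on $K_1$. Let
\[
k:=\lfloor1/(\gamma-1)\rfloor+1,\qquad\alpha:=k(\gamma-1)-1 .
\]
Then $0<\alpha\le1/2$. Indeed, if $\gamma\le3/2$ then $\alpha\le\gamma-1$, and if $3/2<\gamma\le7/4$ then $k=2$ and $\alpha=2\gamma-3$. This is the only use of the upper bound on $\gamma$.

\emph{Step 1: the design.} For small $\lambda$, define $L$ and $T>2L$ by
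\[
e^{-bL}=\lambda^{n+2},\qquad\int_{2L}^TH(t,0)\dd t=\alpha m .
\]
By \eqref{eq:H}, $T-2L\le\alpha m/H(1,0)$, so $T$ is of order $\log(1/\lambda)$. Let $\delta=\sum_{i=0}^nd_i\delta_i$, where the $\delta_i$ come from Lemma \ref{lem:jets} and the coefficients $d_i=O(\lambda)$ are chosen below. Set
\[
p:=\alpha\one_{(t_k,L]}+\delta+\one_{(2L,T]},\qquad q:=\alpha\one_{(t_k,L]}-\delta .
\]
For small $\lambda$, the support of $\delta$ lies in $(t_k,L)$ and $|\delta|\le\alpha$. Since $2\alpha\le1$, we have a design, and
\begin{equation}\label{eq:split}
pf^+-qf^-=\alpha f\,\one_{(t_k,L]}+\delta\,|f|+f^+\one_{(2L,T]} .
\end{equation}

\emph{Step 2: the function $g$.} The Lipschitz bound on $H$ gives $\int_{2L}^TH(t,x)\dd t=\alpha m+O(\lambda^{n+2})$ for $x\in[0,a\lambda]$. For these $x$,
\[
g(x)=g_0(x)+\int_0^1\delta(t)\Phi(t,x)\dd t+O(\lambda^{n+2}),
\]
where
\begin{align*}
g_0(x):={}&(2-\gamma)x-(\gamma-1)\sum_{j=1}^{k-1}\big(m+(x-m)e^{-bt_j}\big)\\
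&+\alpha\big(e^{-bt_k}-e^{-bL}\big)(x-m)+\alpha m .
\end{align*}
This is an affine function $\mu_0+\mu_1x$ which does not depend on $\delta$. If each $e^{-bt_j}$ is replaced by $1$ and $e^{-bL}$ by $0$, it becomes $(1-k(\gamma-1)+\alpha)x=0$. Hence $\mu_0$ and $\mu_1$ are $O(\lambda)$. Put $\mu_i:=0$ for $i\ge2$ and choose
\[
d_i:=\lambda^{n+1-i}\pi_i-\mu_i=O(\lambda),\qquad0\le i\le n .
\]
Lemma \ref{lem:jets} now gives, uniformly in $\xi\in[0,a]$,
\begin{equation}\label{eq:poly}
g(\lambda\xi)=\lambda^{n+1}\Pi(\xi)+O(\lambda^{n+2}).
\end{equation}

\emph{Step 3: the error term.} For small $\lambda$, condition \eqref{eq:condA} holds on $[\xi_0\lambda,a\lambda]$ by \eqref{eq:poly}. Condition \eqref{eq:condB} is clear for $t\ge L$, because $q=0$ after $L$. Let $t<L$. Since $p,q\ge0$, the conditional expectation in \eqref{eq:condB} is a nondecreasing function of $X_t$. It is therefore at least its value at $X_t=0$. We bound the three terms of \eqref{eq:split} separately, using $\Phi(\cdot,0)\le2a$ for the second. This gives the lower bound
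\[
-\alpha m-2a\|\delta\|_\infty+\int_{2L}^TH(s-t,0)\dd s .
\]
By \eqref{eq:H}, the last integral is at least $\alpha m-(T-2L)ae^{-bL}$. So \eqref{eq:condB} holds with a constant $C$ independent of $\lambda$. Lemma \ref{lem:error} gives $e(x)=O(\lambda^{n+2})$, uniformly on $[\xi_0\lambda,a\lambda]$.

\emph{Step 4: conclusion.} For small $\lambda$, \eqref{eq:poly} shows that $g<0$ on $\lambda K_0$ and $g>0$ on $\lambda K_1$. On both sets $\min\{|g(x)|,(\gamma-1)x\}\ge\lambda^{n+1}/2$. By Proposition \ref{prop:design}, every optimal control for $x\in\lambda K_i$ satisfies
\[
D_i(u)\le O(\lambda)+\lambda^{-n-1}o(1),
\]
where $o(1)\to0$ as $\eps\to0$ with $\lambda$ fixed. Choose $\lambda$ so that the first term is at most $\eta/2$, and then $\eps$ so that the second is too.
\end{proof}

Taking $K_1=\{1,3,\dots,2j-1\}$ and $K_0=\{2,4,\dots,2j\}$ gives a plant which goes from on to off $j$ times as the initial price rises. The price process, the efficiency and the ratings of the turbines and the pump are the same for every $j$.

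\begin{rem}
Safety discharge is left out of the model in \cite{PV} because it wastes water. In the plants of Theorem \ref{teo:one}, however, it has positive value. Add a spillway to the lower dam, by taking $\bar u_2=3$ and $c_2(v)=\min(v,1)$. Then (A3) holds. Suppose that the value increased neither at $x$ nor at $\tilde x$. Optimal controls $R$ and $\tilde R$ of the original plant would remain optimal, so $R\vee\tilde R$ would be optimal for $\tilde x$ by Theorem \ref{teo:mono}. This control is admissible for the original plant, and its expected release from the lower dam by time $\eps$ is at least $(1-\eta)\eps$. Since $\eta<1/2$, this contradicts the fact that the original plant is off at $\tilde x$.
\end{rem}

\end{document}
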